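# Instance-optimal Estimation of Event Rate with Doubly-censored Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electronic health record (EHR) studies, the onset of a disease is seen only if it falls between a patient's first and last visits. Chart review therefore yields three types of labels: exact onset times, status at entry, and status at exit. Exact times typically support root-$n$ estimation and statuses alone support cube-root estimation. Existing theory treats these regimes separately and under regularity conditions. This paper determines, up to universal constants, how accurately a survival probability can be estimated for every sample size, every event time distribution and every independent censoring design. The answer is a local Hellinger modulus, for which we give an explicit formula. Turnbull's nonparametric maximum likelihood estimator attains it, with exponential tails and no logarithmic loss. A threefold enlargement of a likelihood ratio interval, with a universal threshold, has guaranteed coverage and optimal length up to a constant. We also bound the gain available from any amount of unlabeled surrogate data, and give an instance-optimal semi-supervised estimator when diagnostic codes may be missed but are otherwise correct.

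## 1 Introduction

An EHR follows each patient through a limited window of time. An onset before the window is left-censored, and an onset after it is right-censored. Reliable outcomes require chart review, so samples are small and exact onset times are scarcer still. In the diabetes study of Wang et al. (2023), a review of 1,613 charts produced 168 exact times. How much the other charts contribute depends on how the windows overlap near the age of interest.

Wang et al. (2023) split the outcome into an exact label and two current status labels. Their SEEDS procedure builds a semi-supervised estimator from each, following Ahuja et al. (2023) for the status labels, and takes the best linear combination. The two status estimators converge more slowly than the third, so under a fixed censoring law they do not affect the first-order variance. This leaves open how much information the three labels hold jointly, which estimator extracts it, and how much surrogates can add. Zhou et al. (2026) have since treated semi-supervised regression. Li and Li (2025) derived the root-$n$ efficiency bound for pooling right-censored and current status samples of comparable sizes.

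The classical estimator for such data is the nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1974). It is root-$n$ normal when exact observation has positive probability throughout the range and further conditions hold (Chang, 1990; Gu and Zhang, 1993). It has cube-root behavior for current status data (Groeneboom and Wellner, 1992). The likelihood ratio has different limits in the two cases (Murphy and van der Vaart, 1997; Banerjee and Wellner, 2001), and visits on a grid produce further regimes (Tang et al., 2012). Finite-sample results exist for special designs, such as right censoring (Bitouzé et al., 1999) and current status data (Kim et al., 2021).

Our benchmark comes from the theory of moduli of continuity. Donoho and Liu (1991) and Juditsky and Nemirovski (2009) characterize the worst-case risk over a given convex class. Cai and Low (2015) localize the benchmark to a single distribution. The closest precedents for attaining it are in monotone estimation, where Cator (2011) treats least squares and Cai et al. (2013) construct confidence intervals. Those arguments use explicit local averages, which the doubly-censored NPMLE lacks. Han et al. (2026) prove local adaptation of the NPMLE in Gaussian and Poisson mixtures, for Hellinger loss on intervals.

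In this paper we prove that Turnbull's estimator is *instance optimal*. Its risk at any distribution is within a universal factor of the minimax risk of a statistician who is told that the truth is either that distribution or its hardest single alternative. We assume no smoothness, positivity or identifiability. To our knowledge this is the first such result under double censoring. The key step concerns the number of windows covering each age, which the likelihood equations estimate implicitly. We show that this estimate and the estimated event rate are unlikely to have large errors simultaneously.

Section 2 states the main results. Section 3 evaluates them for specific designs, and Section 4 applies them to semi-supervised estimation. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Estimation method and main results

To treat open and closed endpoints alike, attach to each real $s$ two *cuts* $s^-<s<s^+$. The cuts and the points of $[-\infty,\infty]$ are then totally ordered, and no point equals a cut. For a distribution $G$ on $[-\infty,\infty]$ and a cut $c$, write $G(c)=G\{s:s<c\}$.

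Let $T_1,\dots,T_n$ be independent with common distribution $F$, and put $S=1-F$. Patient $i$ has a window given by cuts $L_i\le U_i$. The windows are independent of each other and of the event times. Their laws are arbitrary and may differ between patients, so fixed designs are included. We observe the window and $(X_i,\delta_i)$, where $X_i=\max\{L_i,\min(T_i,U_i)\}$ and
$$
\delta_i=\begin{cases}1,& L_i<T_i<U_i,\\ 2,& T_i>U_i,\\ 3,& T_i<L_i.\end{cases}
$$
The target is $F(t)$, or equivalently $S(t)$, at a fixed cut $t$.

The closed windows of Wang et al. (2023) correspond to cuts $l^-$ and $u^+$. Current status data correspond to $L_i=U_i$. Right-censored and uncensored data are covered by first mapping time into a bounded interval. Throughout, $C$ denotes a universal constant.

### 2.1 Step 1: Information in the three types of labels

Define the expected coverage and the mean measures of entries and exits by
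$$
r(s)=\sum_i\Pr(L_i<s<U_i),\qquad \nu_L=\sum_i\Pr(L_i\in\cdot),\qquad \nu_U=\sum_i\Pr(U_i\in\cdot).
$$
Summing over patients the squared Hellinger distances between their data under $F$ and $G$ gives
$$
D(F,G)=\int r\,(\sqrt{dF}-\sqrt{dG})^2+\int(\sqrt F-\sqrt G)^2d\nu_L+\int(\sqrt S-\sqrt{1-G})^2d\nu_U .
$$
There is one term for each type of label. The local moduli at $F$ are
$$
\omega_\pm(u)=\sup\big\{\pm\{G(t)-F(t)\}:D(F,G)\le u\big\},\qquad \omega=\max(\omega_+,\omega_-).
$$
Since $D(F,\cdot)$ is convex and at most $2n$, mixing alternatives with $F$ shows that
$$
\omega_\pm(ku)\le k\,\omega_\pm(u)\quad(k\ge1),\qquad \omega(1)\ge 1/(4n). \tag{1}
$$

The moduli can be computed without solving a variational problem. For $\varepsilon,K>0$ define the measures
$$
dR=\min(1,K/r)\,dF,\qquad dQ=\frac{\varepsilon^2}{F+\varepsilon}\,d\nu_L+\frac{\varepsilon^2}{S}\,d\nu_U .
$$
The *reach* $I$ is the interval consisting of

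- the cuts $c\ge t$ with $R((t,c))\le\varepsilon$, and
- the cuts $c<t$ with $R((c,t))\le\varepsilon$ and $r>K$ at every point of $(c,t)$.

Informally, an increase of $F(t)$ by $\varepsilon$ must persist over $I$ to escape detection by the exact labels, and $Q(I)$ is the evidence against it in the status labels. Call $(\varepsilon,K)$ *resolving* if $S\le\varepsilon$ somewhere on $I$, or if $Q(I)\ge3K\varepsilon$. Put
$$
\varepsilon_+(u)=\inf\{\varepsilon>0:(\varepsilon,u/\varepsilon)\text{ is resolving}\},
$$
and define $\varepsilon_-(u)$ by reversing time.

**Theorem 2.1.** *For every $u>0$, we have $\varepsilon_\pm(u)/5\le\omega_\pm(u)\le6\,\varepsilon_\pm(u)$.*

This reduction to a single scale is similar in spirit to Muckenhoupt's (1972) criterion for Hardy's inequality.

### 2.2 Step 2: Combination of the labels by maximum likelihood

Turnbull's estimator $\widehat F$ is any distribution that maximizes
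$$
\ell(G)=\sum_{\delta_i=1}\log G\{X_i\}+\sum_{\delta_i=2}\log\{1-G(U_i)\}+\sum_{\delta_i=3}\log G(L_i).
$$
The bounds below hold for all maximizers at once. We compare $\widehat F$ with the two-point risk
$$
\mathcal R(F)=\sup_{G:\,D(F,G)\le1}\ \inf_{\widehat\theta}\ \max_{G'\in\{F,G\}}E_{G'}\{\widehat\theta-G'(t)\}^2 ,
$$
in which $\widehat\theta$ may depend on $F$, $G$ and the design.

**Theorem 2.2.** *The following hold for every $n$, $F$, $t$ and design, and every $u\ge1$.*

*(a) Each of the two inequalities*
$$
-9\,\omega_-(7500u)\le\widehat F(t)-F(t)\le9\,\omega_+(7500u)
$$
*holds with probability at least $1-e^{-u}$.*

*(b) We have*
$$
\frac{\omega(1)^2}{128}\le\mathcal R(F)\le\sup_{G:\,D(F,G)\le1}E_G\{\widehat F(t)-G(t)\}^2\le C\,\omega(1)^2 .
$$

*(c) Write $\omega_t$ for the modulus at $t$. With probability at least $1-6ne^{-u}$, the bound $|\widehat F(t)-F(t)|\le C\omega_t(u)$ holds for all $t$ simultaneously.*

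Thus one estimator, with no tuning parameter, attains the best local rate along every sequence of distributions, designs and ages.

### 2.3 Confidence intervals

The modulus depends on the unknown $F$, but the likelihood reveals its size. Let $\ell_t(x)=\max\{\ell(G):G(t)=x\}$, and define the likelihood ratio interval
$$
\mathcal I_v=\{x\in[0,1]:\ell_t(x)\ge\max\ell-v\}.
$$
Let $3\mathcal I_v$ denote the interval with the same center and three times the length.

**Theorem 2.3.** *There is a universal constant $A$ such that the following hold for every $n$, $F$, $t$ and design.*

*(a) For $u\ge1$, with probability at least $1-e^{-u}$, the interval $3\mathcal I_{Au}$ contains $F(t)$ and has length at most $C\omega(u)$.*

*(b) For $u\ge2$, consider any interval with coverage at least $1-e^{-u}$ under all event time distributions. Under $F$, its length is at least $\omega(u)/5$ with probability at least $1-e^{-u}-e^{-u/4}$.*

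The construction does not require a choice between the root-$n$ and cube-root calibrations.

## 3 Study of specific designs

**Windows that contain $t$.** Let $r_t=\sum_i\Pr(L_i\le t\le U_i)$. Each such window reveals $1\{T_i<t\}$, so $D(F,G)\ge r_t\{G(t)-F(t)\}^2$ and $\omega(u)\le(u/r_t)^{1/2}$. Turnbull's estimator therefore keeps the rate of the exact-label estimator of Wang et al. (2023), however poor the coverage is at other ages.

**Short follow-up.** Suppose that all windows have length $w\ge0$ and $0<F(t)<1$. Suppose also that $T$ and $L$ have densities bounded above and away from zero near $t$. Then $r\asymp nw$ there. With $K=u/\varepsilon$, the reach has length of order $\varepsilon\max(1,\varepsilon nw/u)$, and $Q(I)\asymp n\varepsilon^3+n^2w\varepsilon^4/u$. For small $w$ and $u/n$, Theorem 2.1 gives
$$
\omega(u)\asymp\min\{(u/n)^{1/3},\ (u/n)^{1/2}w^{-1/4}\}. \tag{2}
$$
The variance expressions for the components of SEEDS have orders $(nw)^{-1}$ and $(nh)^{-1}$, with bandwidth $h=o(n^{-1/5})$. At $w=n^{-1/5}$ they are at best of order $n^{-4/5}$. Turnbull's estimator has mean squared error of order $n^{-9/10}$ without using surrogates.

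**A break in coverage.** Suppose that patients change systems around age $t$. Specifically, near $t$ let $r(s)\asymp n|s-t|^\alpha$, let $\nu_L+\nu_U$ have density of order $n|s-t|^{\alpha-1}$, and let $F$ be as above. Take $u=1$. A reach of length $x$ has $Q(I)\asymp nx^\alpha\varepsilon^2$, and it requires $\int_0^x\min\{1,(n\varepsilon s^\alpha)^{-1}\}\,ds\lesssim\varepsilon$. Hence
$$
\omega(1)\asymp\begin{cases}n^{-1/2},&0<\alpha<1,\\ (n^{-1}\log n)^{1/2},&\alpha=1,\\ n^{-1/(1+\alpha)},&\alpha>1.\end{cases}
$$
Root-$n$ estimation can thus remain possible at an age that no window covers.

## 4 Application to semi-supervised estimation

Let $W_i$ collect the surrogates and covariates of patient $i$. Suppose that the pairs $(T_i,W_i)$, $i\le n+N$, are independent with law $P$ and independent of the windows. The windows and the possibly censored $W_i$ are observed for everyone, and $(X_i,\delta_i)$ only for $i\le n$. Let $\mathcal R_{\rm SS}(P)$ be the supremum over $P'$ of the minimax squared-error risk for the event rate on $\{P,P'\}$.

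We also consider a *missed-code model*, in which $W$ is a doubly-censored code time $T^*\in\{T,\infty\}$. The chance of a missed code may depend arbitrarily on $T$. Put $T^\circ=T$ if $T^*=\infty$, and $T^\circ=\infty$ otherwise. The distributions of $T^*$ and $T^\circ$ satisfy $F(t)=F^*(t)+F^\circ(t)$, and each labeled record determines the doubly-censored observation of $T^\circ$. Define
$$
\widehat F_{\rm SS}(t)=\widehat F^*(t)+\widehat F^\circ(t),
$$
where the two Turnbull estimators use $n+N$ and $n$ patients, respectively. Let $\omega^*$ and $\omega^\circ$ be the corresponding moduli at $u=1$.

**Theorem 4.1.** *(a) Suppose that $\Pr(W\in\cdot\mid T)\ge\rho\,\Gamma(\cdot)$ almost surely, for some probability measure $\Gamma$ and some $\rho>0$. Then for every $N$, even if $W$ is uncensored,*
$$
\mathcal R_{\rm SS}(P)\ge\rho^2\omega(1/\rho)^2/128 .
$$
*In particular, the supervised estimator satisfies $E\{\widehat F(t)-F(t)\}^2\le C\rho^{-2}\mathcal R_{\rm SS}(P)$.*

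*(b) In the missed-code model, let $\pi=\Pr(T=\infty)$ and restrict $P'$ to the model. Then*
$$
E\{\widehat F_{\rm SS}(t)-F(t)\}^2\le C\max(\omega^*,\omega^\circ)^2,\qquad
\mathcal R_{\rm SS}(P)\ge\frac{\pi^2}{512}\max(\omega^*,\omega^\circ)^2 .
$$

The condition in (a) says that a fraction $\rho$ of records is uninformative about onset. For fixed $\rho$, unlabeled data can then improve constants but cannot improve the local rate, under any design. In (b), onsets beyond all possible exits may be recoded as $\infty$, so $\pi$ is the probability of remaining event-free throughout the study range.

The dependence on $\rho$ in (a) is sharp. In design (2), let codes be missed at random with probability $\rho$, with $n\rho$ large. Theorem 2.1 gives
$$
\omega^\circ\asymp\min\{\rho^{2/3}n^{-1/3},\ \rho^{1/2}n^{-1/2}w^{-1/4}\}\asymp\rho\,\omega(1/\rho),
$$
and $\omega^*\to0$ as $N\to\infty$. Here $n$ reviewed charts do the work of order $n/\rho$ charts when $w>0$ is fixed, and of order $n/\rho^2$ charts for current status labels.

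Finally, any estimator, including SEEDS, can be projected onto $3\mathcal I_{Au}$. With probability at least $1-e^{-u}$, this does not increase its error and leaves an error of at most $C\omega(u)$.

## 5 Discussion

Maximum likelihood combines the three types of labels optimally up to a universal constant. The constants obtained here are large. In particular, the value of $A$ given by the proof is not meant for practical calibration. The results do not compare limiting variances, so they are compatible with the constant-factor gains reported for SEEDS.

The benchmark allows all event time distributions, and prior knowledge of smoothness can give faster rates when windows are very short. For general surrogates we prove a lower bound, while the matching estimator is limited to the missed-code model. Windows that depend on a discrete baseline covariate can be handled by applying Section 2 within strata. Dependence on time-varying covariates is not covered.

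## Appendix: Proofs

Let $\mathsf N_j$ be the counting measure of the $X_i$ with $\delta_i=j$. For $j=1,2,3$ its mean is $r\,dF$, $S\,d\nu_U$ and $F\,d\nu_L$, respectively. Reversing time exchanges $F$ with $S$ and entries with exits, so each statement has a mirror image.

### A.1 The likelihood equations

For $\lambda\in\mathbb R$, a *$\lambda$-fit* is a distribution $\widetilde F=1-\widetilde S$ that maximizes $\ell(G)+\lambda G(t)$. Only the masses of finitely many cells matter, so maximizers exist. Events about them at fixed cuts depend only on the ordering of the data and are measurable.

A *position* is a point, or the place immediately before or after a cut. At a position $p$, put $r(p)=\sum_i\Pr(L_i<p<U_i)$ and
$$
J(p)=n+\lambda\widetilde F(t)-\lambda1\{p<t\}-\sum_{\delta_i=3}\frac{1\{p<L_i\}}{\widetilde F(L_i)}-\sum_{\delta_i=2}\frac{1\{p>U_i\}}{\widetilde S(U_i)} .
$$
This is the implicit estimate of the coverage. Let $Z=J-r$, and write $Z_-(c)$ and $Z_+(c)$ for its values just before and after a cut $c$. If $H$ is the set of cuts between positions $p<p'$, then
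$$
Z(p')-Z(p)=\lambda1\{t\in H\}+\int_H\frac{d\mathsf N_3}{\widetilde F}-\int_H\frac{d\mathsf N_2}{\widetilde S}-\nu_L(H)+\nu_U(H). \tag{3}
$$

**Lemma A.1.** *We have $J\ge0$ and $J\,d\widetilde F=d\mathsf N_1$. At a position $p>t$ adjacent to a cut,*
$$
\widetilde S(p)J(p)=Y(p)+M(p), \tag{4}
$$
*where, with $\Delta_i=1\{T_i<L_i\}$ and $0/0=0$,*
$$
Y(p)=\#\{i:L_i<p<U_i,\ T_i>p\},\qquad M(p)=\sum_{L_i>p}\Big(1-\frac{\Delta_i}{\widetilde F(L_i)}\Big).
$$

**Proof.** The first claims are the usual optimality conditions (compare Mykland and Ren, 1996). The derivative of the objective toward a point mass at $s$ is $\mathsf N_1\{s\}/\widetilde F\{s\}-J(s)$. It is nonpositive, and it integrates to zero against $\widetilde F$. This gives both claims at points. Every value of the step function $J$ is taken at a point.

Now integrate $J\,d\widetilde F=d\mathsf N_1$ over $s>p$:
$$
\widetilde S(p)J(p)+\sum_{L_i>p}\Delta_i\frac{\widetilde S(L_i)}{\widetilde F(L_i)}=\#\{i:X_i>p,\ \delta_i\ne3\}=Y(p)+\sum_{L_i>p}(1-\Delta_i).
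$$
Rearranging gives (4). ∎

### A.2 Two probability inequalities

The next lemma is the key step.

**Lemma A.2.** *Fix $\varepsilon,\kappa>0$ and a cut $c$. The probability that some $\lambda$-fit, for some $\lambda$, satisfies*

*(a) $\widetilde F(c)\ge F(c)+\varepsilon$ and $Z_+(c)\le-\kappa$ is at most $e^{-\kappa\varepsilon}$, if $c\ge t$;*

*(b) $\widetilde F(c)\le F(c)-\varepsilon$ and $Z_+(c)\ge\kappa$ is at most $e^{1-\kappa\varepsilon}$, if $c\ge t$;*

*(c) $\widetilde F(c)\ge F(c)+\varepsilon$ and $Z_-(c)\ge\kappa$ is at most $e^{1-\kappa\varepsilon}$, if $c\le t$.*

**Proof.** Part (c) is the mirror image of (b). Let $r_0,S_0,Y_0,M_0$ be the values of $r,S,Y,M$ just after $c$, and set
$$
\begin{aligned}
\text{(a)}\quad& j=0,&&\sigma_0=S_0-\varepsilon,&&\mu_0=\sigma_0(r_0-\kappa)-Y_0,\\
\text{(b)}\quad& j=1,&&\sigma_0=S_0+\varepsilon,&&\mu_0=\sigma_0(r_0+\kappa)-Y_0-1 .
\end{aligned}
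$$
We may assume $0<\sigma_0<1$. The event is empty if $\sigma_0\notin[0,1]$, and the endpoints follow by approximating $\varepsilon$ from below. In (a) we may also assume $r_0\ge\kappa$, since $J\ge0$. By (4), the event implies $M_0\le\mu_0$ in (a) and $M_0\ge\mu_0+1$ in (b).

Condition on the windows and on the set of patients counted by $Y_0$. We claim that the conditional probability of the event is at most
$$
(S_0/\sigma_0)^{\mu_0}, \tag{5}
$$
provided $\mu_0<0$ in (a) and $\mu_0>0$ in (b). By moving $\mu_0$ slightly toward zero and taking a limit, we may assume that the inequalities for $M_0$ are strict.

*A comparison process.* Start from $(\sigma,\mu)=(\sigma_0,\mu_0)$ and pass through the later window endpoints in increasing order. Let $S$ denote the true survival probability at the current cut.

- Between consecutive endpoints, reveal which patients at risk have their event. If $S$ falls to $S'$, the number at risk falls from $Y$ to $Y'\sim\mathrm{Bin}(Y,S'/S)$. Kill the process if $Y'+\mu\le0$. Otherwise multiply $\sigma$ by $(Y'+\mu+j)/(Y+\mu+j)$.
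- At each entry, taken one at a time, reveal $\Delta_i$ and add $\Delta_i/(1-\sigma)-1$ to $\mu$.
- At an exit, leave $\sigma$ and $\mu$ unchanged.

Put $V=(S/\sigma)^\mu$, with $V=0$ after killing, and stop when $V\ge1$. Each step changes only one of $\mu$ and $S/\sigma$. Hence $\mu$ and $S-\sigma$ keep their initial strict signs until the process is stopped or killed. If $S$ reaches zero, $V$ is almost surely zero from then on.

*$V$ is a supermartingale.* At an entry, $V$ is multiplied by a factor with conditional mean
$$
\sigma+(1-S)(S/\sigma)^{\sigma/(1-\sigma)}\le1,
$$
because $S^\sigma(1-S)^{1-\sigma}\le\sigma^\sigma(1-\sigma)^{1-\sigma}$.

Between endpoints we may assume $Y+\mu>0$, since otherwise killing is certain. The factor is then $(S'/S)^\mu\varphi(Y')/\varphi(Y)$, where $\varphi(y)=(y+\mu+j)_+^{-\mu}$. For integers $y\ge1$ with $y+\mu>0$, in both cases,
$$
\varphi(y-1)/\varphi(y)\le e^{\mu/(y+\mu)}\le(y+\mu)/y .
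$$
Thus $y\{\varphi(y-1)-\varphi(y)\}\le\mu\varphi(y)$, and this also holds trivially for the remaining $y\ge0$. Let $Y_\tau$ count the survivors at time $\tau$ among $Y$ unit exponential lifetimes. Then $\frac{d}{d\tau}E\varphi(Y_\tau)\le\mu E\varphi(Y_\tau)$. Taking $e^{-\tau}=S'/S$ gives $E\varphi(Y')\le(S/S')^\mu\varphi(Y)$, as required.

*The event forces $V\ge1$.* Let $M$ be the sum in Lemma A.1 over the entries not yet processed. We show that on the event, until stopping, there is no killing and
$$
\text{(a)}\ \ \widetilde S\le\sigma,\ M<\mu;\qquad\qquad\text{(b)}\ \ \widetilde S\ge\sigma,\ M>\mu+1 .
$$
An entry adds $\Delta_i/(1-\widetilde S)-1$ to $M$, so it preserves these inequalities.

Between endpoints, $J$ and $M$ are constant. By (4), $Y'+M\ge0$, which excludes killing in (a). Killing is impossible in (b). If $Y+M>0$, then (4) shows that $\widetilde S$ is multiplied by $(Y'+M)/(Y+M)$. This ratio is nondecreasing in $M$, so the inequalities persist. If $Y+M=0$, we are in case (a) and $Y'=Y$. Then $\sigma$ is unchanged and $\widetilde S$ can only decrease.

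After the last entry $M=0$, which contradicts both $M<\mu<0$ and $M>\mu+1>1$. So the process must have stopped. The maximal inequality for nonnegative supermartingales now proves (5).

*Removing the conditioning.* The count $Y_0$ is a sum of independent Bernoulli variables with total mean $r_0S_0$. Hence $Eq^{Y_0}\le\exp\{r_0S_0(q-1)\}$ for $q>0$.

In (a), the bound (5) holds trivially when $\mu_0\ge0$. Since $\sigma_0\log(S_0/\sigma_0)\le\varepsilon$, its mean is at most $e^{\varepsilon(r_0-\kappa)}e^{-\varepsilon r_0}=e^{-\kappa\varepsilon}$.

In (b), we have $S_0/\sigma_0\le e^{-\varepsilon/\sigma_0}$. The conditional probability is therefore at most $e^{-\varepsilon\mu_0/\sigma_0}$ for either sign of $\mu_0$. The mean of this is at most $e^{1-\varepsilon(r_0+\kappa)}e^{\varepsilon r_0}=e^{1-\kappa\varepsilon}$. ∎

Let $\mathsf N$ be the counting measure of the pairs $(X_i,\delta_i)$, and let $\Lambda=E\mathsf N$.

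**Lemma A.3.** *Let $|f|\le1$ and $z>0$, and let $\mathcal H$ be a nested family of time intervals. With probability at least $1-2e^{-z/4}$,*
$$
\int_Hf\,d(\mathsf N-\Lambda)\le2\int_Hf^2d\Lambda+z\qquad\text{for all }H\in\mathcal H .
$$

**Proof.** We use Le Cam's Poissonization device. Replace each observation by a Poisson(1) number of independent copies, the first copy being the original. The result is a Poisson process $\Pi$ with mean $\Lambda$, and
$$
E(\Pi-\Lambda\mid\text{data})=\gamma(\mathsf N-\Lambda),\qquad \gamma=1-e^{-1}>1/2 .
$$
Put $\Psi(m)=\sup_H\{\int_Hf\,dm-\int_Hf^2d\Lambda\}$. By separability it suffices to take the supremum over a countable subfamily.

Since $e^f-1-f\le f^2$, the process $\exp\{\int_Hf\,d(\Pi-\Lambda)-\int_Hf^2d\Lambda\}$ is a supermartingale in $H$ with mean at most one. Thus $\Pr\{\Psi(\Pi-\Lambda)>x\}\le e^{-x}$, and so $Ee^{\Psi(\Pi-\Lambda)/2}\le2$. As $\Psi$ is convex, Jensen's inequality gives $Ee^{\Psi(\gamma(\mathsf N-\Lambda))/2}\le2$. Failure of the stated bound implies $\Psi(\gamma(\mathsf N-\Lambda))\ge z/2$, and Markov's inequality finishes the proof. ∎

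### A.3 Proof of Theorem 2.1

The theorem follows from (1) and the next lemma, with $K=u/\varepsilon$.

**Lemma A.4.** *If $(\varepsilon,K)$ is not resolving, then $\omega_+(5K\varepsilon)\ge\varepsilon$. If it is resolving, then $\omega_+(K\varepsilon/2)\le3\varepsilon$.*

**Proof.** Suppose it is not resolving, so that $S>\varepsilon$ on $I$ and $Q(I)<3K\varepsilon$. Then $R((t,\infty])\ge\varepsilon$. Otherwise $I$ would contain all cuts beyond $t$, and $S$ would decrease along them to $F\{\infty\}=R\{\infty\}<\varepsilon$.

Let $B=\{s<t:r(s)\le K\}$, which contains $-\infty$, and take $s_0\in B$. Construct $G$ from $F$ as follows. Moving right from $t$, subtract the measure $R$ until mass $\varepsilon$ has been removed. Moving left from $t$, add $R$ until mass $\varepsilon$ has been added or $s_0$ is reached, and put any remainder at $s_0$. Atoms are split where necessary.

Then $0\le G-F\le\varepsilon$ at every cut, and $G(t)=F(t)+\varepsilon$. The difference vanishes outside $I\cup E$, where $E$ is the set of cuts between $s_0$ and a larger element of $B$. The sets $E$ decrease to the empty set as $s_0$ increases through $B$. So we can arrange $Q(I\cup E)\le3K\varepsilon$.

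The two status terms of $D(F,G)$ total at most $Q(I\cup E)$. A relative change of size $g\le\min(1,K/r)$ in $dF$ contributes at most $rg^2dF\le Kg\,dF$ to the exact term. Adding mass $m$ at $s_0$ contributes at most $r(s_0)m\le Km$. The exact term is therefore at most $2K\varepsilon$, and $D(F,G)\le5K\varepsilon$.

Now suppose $(\varepsilon,K)$ is resolving, and that $D(F,G)\le K\varepsilon/2$ and $G(t)-F(t)>3\varepsilon$. Let $f,g$ be densities of $F,G$ with respect to a common measure. Where $r>K$,
$$
|f-g|\le(K/r)f+2(r/K)(\sqrt f-\sqrt g)^2,
$$
and everywhere $f-g\le f$. Moving from $t$ to any cut of $I$ thus reduces $G-F$ by at most $\varepsilon+2D(F,G)/K\le2\varepsilon$. So $G-F>\varepsilon$ on $I$. This forces $S>\varepsilon$ on $I$, and hence $D(F,G)\ge Q(I)/4\ge3K\varepsilon/4$, a contradiction. ∎

### A.4 Proof of Theorem 2.2

**Proposition A.5.** *(i) Let $0<\varepsilon<S(t)$ and $\kappa>0$. With probability at least $1-6e^{-\kappa\varepsilon/64}$, every $\lambda$-fit with $\lambda\le-3\kappa$ has $\widetilde F(t)<F(t)+\varepsilon$.*

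*(ii) Let $(\varepsilon,K)$ be resolving. With probability at least $1-16e^{-K\varepsilon/384}$, every $\lambda$-fit with $\lambda\le K/6$ has $\widetilde F(t)<F(t)+9\varepsilon$.*

**Proof.** *Status labels.* On cuts where $S>\varepsilon$, give left-censored observations the weight $\psi=1/(F+\varepsilon)$ and right-censored observations the weight $\psi=-(S+\varepsilon)/S^2$. Set $\psi=0$ otherwise. For an interval $H$ of such cuts, put
$$
\Xi(H)=\int_H\psi\,d\mathsf N-\nu_L(H)+\nu_U(H).
$$
Direct calculation gives
$$
E\,\Xi(H)=-Q(H)/\varepsilon,\qquad |\varepsilon\psi|\le2,\qquad \varepsilon^2\int_H\psi^2d\Lambda\le4Q(H).
$$
Apply Lemma A.3 with $f=\varepsilon\psi/16$ and $z=\kappa\varepsilon/16$. Along any one nested family, with probability at least $1-2e^{-\kappa\varepsilon/64}$,
$$
\Xi(H)\le\kappa-Q(H)/(2\varepsilon). \tag{6}
$$
Suppose that $t\in H$ and that $\widetilde F\ge F+\varepsilon$ at every censored observation in $H$. Since $1/(S-\varepsilon)\ge(S+\varepsilon)/S^2$, equation (3) gives
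$$
Z(p')-Z(p)\le\lambda+\Xi(H). \tag{7}
$$

For (i), use (6) with $H=\{t\}$, and Lemma A.2(a) and (c) at $t$. Outside the exceptional events, $\widetilde F(t)\ge F(t)+\varepsilon$ implies $-2\kappa<Z_+(t)-Z_-(t)\le\lambda+\kappa$. Hence $\lambda>-3\kappa$.

For (ii), put $\kappa=K/6$. We may assume $S(t)>\varepsilon$. Choose cuts $a\le t\le b$ in $I$ according to two cases.

- *Case 1: $S\le\varepsilon$ somewhere on $I$.* Let $a=t$, and let $b$ be the first cut with $S(b)\le\varepsilon$. It exists because $S(s^+)=\sup_{c>s^+}S(c)$.
- *Case 2: $S>\varepsilon$ on $I$.* Then $Q(I)\ge3K\varepsilon=18\kappa\varepsilon$, and we choose $a,b$ with $Q([a,b])\ge16\kappa\varepsilon$.

*Exact labels.* Let $v=1/(r+3\kappa)$ on $(t,b)$. Let $v=1/(r-3\kappa)$ on $(a,t)$, where $r>K$. In both ranges $rv\le2$ and
$$
|rv-1|=Kv/2\le\min(1,K/r).
$$
On either side of $t$ we thus have $\int|rv-1|\,dF\le\varepsilon$ and $\int(Kv/2)^2r\,dF\le K\varepsilon$. Apply Lemma A.3 to the exact observations, with $f=\mp Kv/2$ and $z=K\varepsilon$. With probability at least $1-4e^{-K\varepsilon/4}$,
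$$
\begin{aligned}
\int_{(t,c)}v\,d\mathsf N_1&\ge F(c)-F(t)-7\varepsilon\qquad(t\le c\le b),\\
\int_{(c,t)}v\,d\mathsf N_1&\le F(t)-F(c)+7\varepsilon\qquad(a\le c\le t).
\end{aligned} \tag{8}
$$

*Propagation.* Assume (8), and assume (6) for the two families of intervals that contain $t$ and extend from it to the right and to the left. Exclude the events of Lemma A.2(a) at $t$ and $b$, and those of Lemma A.2(c) at $t$ and $a$. The total exceptional probability is at most
$$
4e^{-K\varepsilon/4}+4e^{-\kappa\varepsilon/64}+2(1+e)e^{-\kappa\varepsilon}\le16e^{-K\varepsilon/384}.
$$
Suppose that a $\lambda$-fit with $\lambda\le\kappa$ has $\widetilde F(t)\ge F(t)+9\varepsilon$. Then $Z_-(t)<\kappa$ and $Z_+(t)>-\kappa$.

We show that $\widetilde F\ge F+2\varepsilon$ at $b$ and at each censored observation in $[t,b]$, by induction over these finitely many cuts. Suppose this holds at those before $c$. Then (6) and (7) give $Z\le3\kappa$ at every point of $(t,c)$. By Lemma A.1, $d\widetilde F\ge v\,d\mathsf N_1$ there. So (8) gives $\widetilde F(c)-F(c)\ge9\varepsilon-7\varepsilon$, completing the induction. In Case 1 this yields $\widetilde F(b)>1$, a contradiction.

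In Case 2, run the same induction to the left. Now (6) and (7) give $Z\ge-3\kappa$ on $(c,t)$. Hence $J\ge r-3\kappa>0$ and $d\widetilde F\le v\,d\mathsf N_1$ there. By (8), $\widetilde F\ge F+2\varepsilon$ at $a$ and at each censored observation in $[a,t]$. The exclusions at $a$ and $b$, together with (6) and (7), now give
$$
-\kappa<Z_+(b)<3\kappa-\frac{Q([t,b])}{2\varepsilon},\qquad
\kappa>Z_-(a)>-3\kappa+\frac{Q([a,t])}{2\varepsilon}.
$$
Thus $Q([a,b])<16\kappa\varepsilon$, again a contradiction. ∎

**Part (a).** Take $\varepsilon>\omega_+(7500u)$ and $K=1500u/\varepsilon$. By Lemma A.4, $(\varepsilon,K)$ is resolving. Apply Proposition A.5(ii) with $\lambda=0$, and note that $16e^{-1500u/384}\le e^{-u}$ for $u\ge1$. Letting $\varepsilon$ decrease gives the upper inequality. The lower one is its mirror image.

**Part (b).** Suppose that two product laws have squared Hellinger distances summing to at most $1/4$, and targets differing by $d$. Their total variation distance is at most $1/2$. Writing $p,p'$ for their densities, the two risks of any estimator sum to at least $\frac12d^2\int\min(p,p')$. Hence
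$$
\text{the larger of the two risks is at least }d^2/8. \tag{9}
$$
This gives $\mathcal R(F)\ge\omega(1/4)^2/8\ge\omega(1)^2/128$. The middle inequality is immediate.

By (a) and (1), $\Pr\{|\widehat F(t)-F(t)|>Cu\,\omega(1)\}\le2e^{-u}$ for $u\ge1$. So the risk at $F$ is at most $C\omega(1)^2$. Since $\sqrt D$ satisfies the triangle inequality, any $G$ with $D(F,G)\le1$ has modulus at level one at most $\omega(4)+\omega(1)\le5\omega(1)$. Applying the risk bound at $G$ completes the proof.

**Part (c).** The function $\Phi(t)=\sup\{G(t):D(F,G)\le7500u\}$ is nondecreasing. The level sets of $\lfloor n(F+\Phi)\rfloor$ divide the cuts into at most $2n+1$ intervals. In each, choose a nondecreasing cofinal sequence $(t_k)$. By (a) and Fatou's lemma, with probability at least $1-e^{-u}$, we have $\widehat F(t_k)\le9\Phi(t_k)-8F(t_k)$ for infinitely many $k$. Monotonicity then gives $\widehat F(t)\le9\Phi(t)-8F(t)+9/n$ throughout that interval. A union bound, the mirror image and (1) finish the proof. ∎

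### A.5 Proof of Theorem 2.3

Let $G'=(F+G)/2$. For one patient, the $\chi^2$ divergence of the law under $F$ from the law under $G'$ is
$$
\int\frac{(p_F-p_G)^2}{2(p_F+p_G)}\le\int(\sqrt{p_F}-\sqrt{p_G})^2 .
$$
By independence and the Cauchy–Schwarz inequality, every event $E$ satisfies
$$
{\Pr}_F(E)^2\le e^{D(F,G)}\,{\Pr}_{G'}(E). \tag{10}
$$

**Part (a).** The profile $\ell_t$ is concave, and it is finite on $(0,1)$. Let $\ell_t'$ be its right derivative. A maximizer of $\ell$ subject to $G(t)=x\in(0,1)$ is a $\lambda$-fit with $\lambda=-\ell_t'(x)$.

Put $\varepsilon=30001\,\omega(u)$ and $K=6000u/\varepsilon$. By (1) and Lemma A.4, this pair is resolving in both directions of time. By Proposition A.5(ii) and its mirror image, the following hold with probability at least $1-2e^{-4u}$:

- all maximizers of $\ell_t$ lie within $9\varepsilon$ of $F(t)$;
- outside that range, $\ell_t$ falls at rate at least $K/6$.

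Thus $\mathcal I_{Au}$ lies within $9\varepsilon+6Au/K=(9+A/1000)\varepsilon$ of $F(t)$. This is the length bound.

For coverage, assume by symmetry that $\omega(u)=\omega_+(u)$. Choose $G$ with $D(F,G)\le u$ and $\eta=G(t)-F(t)\ge\omega(u)/2$. Set
$$
x_1=F(t)+\eta/8,\qquad x_2=F(t)+\eta/4=G'(t)-\eta/4,\qquad\kappa=2560u/\eta .
$$
Proposition A.5(i) gives $\Pr_F\{\ell_t'(x_1)\ge3\kappa\}\le6e^{-5u}$. Its mirror image, applied under $G'$, gives $\Pr_{G'}\{\ell_t'(x_2)\le-3\kappa\}\le6e^{-10u}$. By (10), the latter event has probability at most $\sqrt6\,e^{-9u/2}$ under $F$. The three exceptional probabilities total less than $e^{-u}$.

Outside these events, concavity gives $|\ell_t'(x_j)|\le3\kappa$ for $j=1,2$, and therefore
$$
\max\ell-\ell_t(x_j)\le3\kappa(9\varepsilon+\eta)\le Au
$$
for a universal $A$. So $x_1,x_2\in\mathcal I_{Au}$, and $F(t)=x_1-(x_2-x_1)$ lies in $3\mathcal I_{Au}$.

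**Part (b).** By (1), there is a $G$ with $D(F,G)\le u/2$ and $|G(t)-F(t)|\ge2\omega(u)/5$. By (10), the interval misses $G'(t)$ with probability at most $e^{-u/4}$ under $F$. With the stated probability it therefore contains both $F(t)$ and $G'(t)$, which differ by at least $\omega(u)/5$. ∎

### A.6 Proof of Theorem 4.1

**Part (a).** Write $P=\rho\,F\otimes\Gamma+(1-\rho)P_0$. For $G$ with $D(F,G)\le1/(4\rho)$, put $P'=\rho\,G\otimes\Gamma+(1-\rho)P_0$. The law of $W$, and hence of the unlabeled data, is unchanged. By joint convexity, the squared Hellinger distances for the labeled patients sum to at most $\rho D(F,G)\le1/4$. The targets differ by $\rho|G(t)-F(t)|$. Now (9) and (1) give the lower bound. The last assertion follows from Theorem 2.2(b).

**Part (b).** The upper bound is Theorem 2.2(b), applied to $T^*$ and to $T^\circ$.

For the lower bound, assume $\pi>0$ and put $\gamma=\pi/8$. Take $G^\circ$ with $D(F^\circ,G^\circ)\le1$. Replace $F^\circ$ by $(1-\gamma)F^\circ+\gamma G^\circ$, keep $F^*$, and balance the total mass at $(T,T^*)=(\infty,\infty)$. Since $\gamma\le\pi$, this defines a law $P'$ in the model. The unlabeled data have the same law under $P$ and $P'$.

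Fix a labeled patient's window. Let $h^2$ be the squared Hellinger distance between the two laws of the censored $T^\circ$. Left-censored and exact outcomes contribute at most $h^2$ to the distance between the two laws of the full record. The probability of right censoring is at least $\pi$ under $P$ and changes by at most $h$, so it contributes at most $h^2/\pi$. Averaging over windows and summing over patients gives at most $2\gamma/\pi=1/4$. By (9), $\mathcal R_{\rm SS}(P)\ge(\gamma\omega^\circ)^2/8$.

Perturbing $F^*$ instead, and summing over all $n+N$ patients, gives $\mathcal R_{\rm SS}(P)\ge(\gamma\omega^*)^2/8$ in the same way. ∎
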